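# When is the throughput of a congested semi-open queueing network single-peaked? – An application to the feasible numbers of robots in robotic mobile fulfilment systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exponential semi-open queueing networks (SOQNs) with backordering in which a node may slow down when it is crowded. We call such a node congested. We ask whether the maximal throughput first rises and then falls as resources are added. Equivalently, we ask whether the stabilising numbers of resources form an interval for every arrival rate.

In general the answer is no: with two nodes whose service rates are strictly decreasing, every subset of a given finite range can be the stabilising set. Suppose, however, that all uncongested nodes have concave service rates. We prove that the answer is then yes in three cases: one congested node with single-peaked rates, two congested nodes with concave rates, and any number of congested nodes from a class which contains the speed laws of Greenshields and Underwood. The case of three or more congested nodes with arbitrary concave rates remains open.

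In the three cases, the adjusted arrival rate of the lost-customers approximation is unique for every stable system. We apply the results to robotic mobile fulfilment systems (RMFSs) in which robots hinder each other.

*MSC 2010 Subject Classification:* 60K25, 90B22, 60E07

*Keywords:* semi-open queueing network, Gordon-Newell network, congestion, unimodality, generalised gamma convolution, warehousing

## 1. Introduction

A semi-open queueing network (SOQN) is open for its customers and closed for its resources. Each customer borrows one of $N$ resources, travels with it through an inner network and then gives it back. Customers who find no free resource wait outside. The system is stable exactly when the arrival rate is below the throughput $TH(N)$ of the closed inner network with $N$ resources, see Lavenberg [9] and Otten, Krenzler, Xie, Daduna and Kruse [10].

Otten et al. ask whether additional resources raise this limit. They note that the limit is non-decreasing if all service rates are non-decreasing, and that for a single node this condition is also necessary [10, Propositions 7 and 8]. Their warehouse model, however, allows travelling robots to interfere with each other. A crowded node may then release fewer robots per time unit than a half-empty one. Accordingly, their Algorithm 1 tests every number of robots for stability.

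This leads to our question: *if each node has one best occupancy, does the network have one best number of resources?* In particular, if 20 robots and 60 robots both stabilise a warehouse, must 40 robots do so?

### 1.1. Contribution I: Throughput of networks with congested nodes

The closest earlier results concern non-decreasing service rates. Van der Wal [14] proves that $TH$ is then non-decreasing. Shanthikumar and Yao [11] prove that $TH$ is non-decreasing and concave if all service rates are. They regard the throughput as the "equilibrium rate" of a convolution, and we adopt this point of view. Throughput curves with a single peak are the usual picture in load control, see Denning et al. [3]. We know of no earlier theorem that derives this shape for a general network from non-monotone nodes.

We first show that single-peaked nodes alone impose no restriction on the stabilising set within a finite range (Proposition 1). We then prove three results which together give the positive answer (Theorem 8):

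- Adding a node with non-decreasing concave rates to a network with single-peaked throughput preserves the single peak (Theorem 3).
- Two nodes with concave rates, monotone or not, have single-peaked throughput (Theorem 5). The proof rests on a cubic inequality between four consecutive population sizes.
- Any number of nodes with the linear speed law of Greenshields [5] or the exponential law of Underwood [13] have single-peaked throughput (Lemma 6 and Theorem 7). Laws and parameters may differ from node to node.

For single-server and infinite-server nodes, Theorem 3 also follows from the variation-diminishing property of Pólya frequency sequences, see Karlin [6]. Theorem 7 uses the generalised gamma convolutions of Thorin [12] and Bondesson [1, 2]. It also uses a factorisation which we take from the work of Kwaśnicki [7] and Kwaśnicki and Wszoła [8] on bell-shaped functions and sequences.

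### 1.2. Contribution II: Lost customers and robotic mobile fulfilment systems

The approximation in [10] replaces backordering by lost customers and adjusts the arrival rate. The adjusted rate is shown there to be unique for non-decreasing service rates [10, Proposition 11]. We extend uniqueness to all stable systems with single-peaked throughput. We also show that, without this property, there can be arbitrarily many adjusted rates.

Linear and exponential speed laws are standard in queueing models of traffic in buildings, see Yuhaski and Smith [15]. If the travel nodes of the RMFS in [10] follow these laws, the feasible numbers of robots form an interval, and the search for them can stop early.

### 1.3. Structure of the paper

Section 2 contains the model and the negative result. Section 3 contains the positive results. Section 4 treats the lost-customers approximation and Section 5 the RMFS. We conclude in Section 6. The cubic inequality is proved in Appendix A.

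### 1.4. Notation and preliminaries

We fix the largest admissible number of resources $M\geq3$. A sum over an empty range is $0$ and a product over an empty range is $1$.

A *rate function* is a map $a$ on $\{0,\dots,M\}$ with $a(0)=0$ and $a(n)>0$ for $n\ge1$. Its *weights* are
$$g_a(n):=\prod_{i=1}^n\frac1{a(i)}\quad(0\le n\le M),\qquad g_a(n):=0\quad(n<0).$$
Thus $g_a(n-1)=a(n)g_a(n)$ for $0\le n\le M$. We call $a$

- *congested* if it is not non-decreasing,
- *concave* if $a(n-1)+a(n+1)\le2a(n)$ for $1\le n<M$,
- *single-peaked* if $a(j)\ge\min\{a(i),a(k)\}$ whenever $i<j<k$.

A single-peaked function is non-decreasing up to a maximum and non-increasing afterwards, where either part may be trivial. The property is preserved under limits. A concave rate function is single-peaked and satisfies
$$a(n-1)\,a(n+1)\le a(n)^2. \tag{1}$$
We say that $a$ has a *dip* at $N$ if $a(N-1)>a(N)<a(N+1)$. Necessarily $2\le N\le M-1$.

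The *composition* $a\odot b$ is the rate function whose weights are the convolution $g_a*g_b$. It is the rate of the composite node in Norton's theorem. Composition is commutative, associative and continuous, and $(sa)\odot(sb)=s(a\odot b)$ for $s>0$.

## 2. SOQN with backordering

### 2.1. Description of the model

We use the model of [10, Section 2.1]. Customers arrive in a Poisson stream of rate $\lambda>0$ and there are $N\le M$ resources. The resource pool is node $0$. The inner network has exponential nodes $1,\dots,J$, and node $j$ works at rate $\nu_j(n)$ when it holds $n$ resources. Each $\nu_j$ is a rate function.

Resources move according to an irreducible routing matrix on $\{0,\dots,J\}$. We denote its invariant vector by $(\eta_0,\dots,\eta_J)$ and normalise it by $\eta_0=1$.

### 2.2. Stability

Define
$$C(N):=\sum_{n_1+\dots+n_J=N}\ \prod_{j=1}^J\prod_{i=1}^{n_j}\frac{\eta_j}{\nu_j(i)},\qquad TH(N):=\frac{C(N-1)}{C(N)},$$
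with $C(-1)=0$. By [10, Proposition 1], the SOQN is stable if and only if $\lambda<TH(N)$. The *stabilising set* is therefore
$$\overline N^*(\lambda):=\{N\in\{1,\dots,M\}:\lambda<TH(N)\}.$$
It is an interval, possibly empty, for every $\lambda$ if and only if $TH$ is single-peaked. In our notation,
$$TH=(\nu_1/\eta_1)\odot\dots\odot(\nu_J/\eta_J). \tag{2}$$
None of the shape properties in this paper changes when a rate function is multiplied by a positive constant. Our positive results therefore hold for every routing matrix.

### 2.3. Special case: $J=2$ with decreasing rates

For $J=1$, the throughput has the same shape as $\nu_1$. For $J=2$, this fails completely.

**Proposition 1.** *Let $\lambda>0$ and let $S$ be any subset of $\{1,\dots,M\}$. There is an SOQN with two nodes in series, both with strictly decreasing service rates on $\{1,\dots,M\}$, such that $\overline N^*(\lambda)=S$.*

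*Proof.* By rescaling time, we may take $\lambda=1$. Let $\nu_1(n):=2n/(2n-1)$. This is strictly decreasing for $n\ge1$, and its weights are the coefficients of $(1-z)^{-1/2}$.

For a polynomial $P(z)=1+e_1z+\dots+e_Mz^M$, let the weights of node 2 be the coefficients of $P(z)(1-z)^{-1/2}$ up to order $M$. If all $|e_n|$ are small enough, then by continuity these weights are positive and $\nu_2$ is strictly decreasing too.

The product of the two series is $P(z)/(1-z)$. Hence
$$C(N)-C(N-1)=e_N,\qquad1\le N\le M, \tag{3}$$
so $TH(N)>1$ if and only if $e_N<0$. We choose $e_N<0$ exactly for $N\in S$. ∎

## 3. Single-peaked throughput

We first remove the need to discuss ties.

**Lemma 2.** *Let each of $\mathcal A$ and $\mathcal B$ be one of the following classes of rate functions: single-peaked; concave; non-decreasing and concave. If $a\odot b$ has no dip for any $(a,b)\in\mathcal A\times\mathcal B$, then all these compositions are single-peaked.*

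*Proof.* Each class is the closure of its interior in $(0,\infty)^M$. To see this, subtract $\varepsilon|n-n^*|$ from the values at $n\ge 1$ of a single-peaked function with a maximum at $n^*$. In the other two cases, add $\varepsilon\sqrt n$.

Let $c:=a\odot b$. The difference $c(N+1)-c(N)$ is a rational function of $(a,b)$. It is not identically zero, because $c(N+1)$ depends on $a(N+1)$ and $c(N)$ does not. So the pairs for which no two consecutive values of $c$ are equal are dense in $\mathcal A\times\mathcal B$.

For such a pair, the absence of dips means that $c$ is single-peaked. The claim follows by taking limits. ∎

### 3.1. Adding an uncongested node

Single-server, multi-server and infinite-server nodes all have non-decreasing concave rates. Such nodes never create a second peak.

**Theorem 3.** *If $a$ is non-decreasing and concave and $b$ is single-peaked, then $a\odot b$ is single-peaked.*

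*Proof.* Write $g:=g_a$, $h:=g_b$ and $C:=g*h$. By Lemma 2, it suffices to exclude a dip at $N$. Suppose there is one, and rescale so that $(a\odot b)(N)=1$. Then
$$C(N-2)>C(N-1)=C(N)>C(N+1).$$
In this proof, $x$ ranges over $\{-1,\dots,N\}$. Define
$$v(x):=b(N-x)-1,\qquad d(x):=h(N-x-1)-h(N-x)=v(x)\,h(N-x),$$
and, for $s\in\{-1,0,1\}$,
$$D_s:=\sum_x d(x)\,g(x+s)=C(N+s-1)-C(N+s).$$
Thus $D_{-1}>0$, $D_0=0$ and $D_1>0$.

*(i) Signs of $d$.* Because $D_0=0$, $v(N)=-1$ and $b$ is single-peaked, the set $\{x\ge0:v(x)\ge0\}$ is a non-empty interval $\{i+1,\dots,k-1\}$ with $k\le N$. If $i=-1$, then
$$D_{-1}=D_{-1}-a(k)D_0=\sum_{x\ge0}d(x)g(x)\big(a(x)-a(k)\big)\le0,$$
which is false. So $i\ge0$.

Consequently, $v$ is negative and non-decreasing on $\{-1,\dots,i\}$, and negative and non-increasing on $\{k,\dots,N\}$. On $\{-1,\dots,i\}$ the factor $h(N-x)$ decreases, because $d<0$ there. Hence $d$ is non-decreasing on this set.

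*(ii) A test function.* Let $\sigma:=a(i+1)$, $\psi(-2):=0$ and
$$\psi(x):=g(x)-\sigma g(x+1)=\big(a(x+1)-\sigma\big)g(x+1).$$
Then $\psi(x)\le0$ for $x<i$, $\psi(i)=0$ and $\psi(x)\ge0$ for $x>i$. Moreover,
$$\sum_x d(x)\big(\psi(x-1)-\psi(x)\big)=D_{-1}+\sigma D_1>0. \tag{4}$$
We will show that the left-hand side of (4) is at most $0$.

By summation by parts, the terms with $x\le i$ add up to
$$\sum_{x=-1}^{i-1}\psi(x)\big(d(x+1)-d(x)\big)\le0.$$
For $x>i$, put $\delta(x):=a(x+1)-a(x)$. Then
$$\psi(x-1)-\psi(x)=\big(a(x+1)-1\big)\psi(x)-\delta(x)g(x).$$
Since $\delta$ is non-negative and non-increasing,
$$\sum_{x>i}d(x)g(x)\delta(x)\ \ge\ \delta(k)\sum_{x>i}d(x)g(x)=-\delta(k)\sum_{x\le i}d(x)g(x)\ \ge\ 0 .$$
It remains to prove that
$$T:=\sum_{x>i}d(x)\psi(x)\big(a(x+1)-1\big)\le0 .$$

*(iii) The case $a(k)\ge1$.* For $x>i$ we have $d(x)\psi(x)\big(a(x+1)-a(k)\big)\le0$. For $x\le i$ we have $d(x)\psi(x)\ge0$. Therefore
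$$T\le\big(a(k)-1\big)\sum_{x>i}d(x)\psi(x)\le\big(a(k)-1\big)(D_0-\sigma D_1)\le0 .$$

*(iv) The case $a(k)<1$.* Now the terms of $T$ with $i<x<k$ are at most $0$. A term with $x\ge k$ equals $-W(x)E(x)$, where
$$W(x):=|v(x)|\big(a(x+1)-\sigma\big),\qquad E(x):=h(N-x)\big(g(x)-g(x+1)\big).$$
On $\{-1,\dots,N\}$, $E(x)$ has the sign of $a(x+1)-1$. So it changes sign at most once, from negative to positive. Its total is $D_1>0$. Hence all tail sums $\sum_{y\ge x}E(y)$ are non-negative.

The function $W$ is non-negative and non-decreasing on $\{k,\dots,N\}$. Summation by parts gives $\sum_{x\ge k}W(x)E(x)\ge0$, and so $T\le0$.

In both cases we have contradicted (4). ∎

### 3.2. Two nodes with concave rates

We now let both nodes be congested. We split the states into a central block and a family of rays, along each of which one node is jammed. We then show that all these parts satisfy one linear inequality which a dip would violate.

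Fix $2\le N\le M-1$. For $s\in\{-2,-1,0,1\}$ let
$$w_s(x):=g_a(x)\,g_b(N+s-x)$$
be the weight of the state in which $x$ out of $N+s$ resources are at the first node. For $0\le l<m\le N$ let
$$Y_s(l,m):=\sum_{x=l}^{m+s}w_s(x).$$
This is the total weight of the states with at least $l$ resources at the first node and at least $N-m$ at the second.

**Lemma 4.** *Let $a$ and $b$ be concave. Suppose that $Y_{-1}(l,m)=Y_0(l,m)$ and that $Y_{-1}(l',m')\le Y_0(l',m')$ whenever $l\le l'<m'\le m$. Then $Y_{-2}(l,m)\le Y_1(l,m)$.*

We prove Lemma 4 in Appendix A.

**Theorem 5.** *If $a$ and $b$ are concave, then $a\odot b$ is single-peaked.*

*Proof.* By Lemma 2, it suffices to exclude a dip at $N$. Choose $(l,m)$ to maximise $Y_{-1}(l,m)/Y_0(l,m)$. Rescale $a$ and $b$ by a common factor so that the maximum is $1$. The pair $(0,N)$ is a candidate, so
$$\theta:=(a\odot b)(N)\le1 .$$

*(i) Decomposition.* We divide the states $(n_1,n_2)$ with $N-2\le n_1+n_2\le N+1$ into

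- the block $\{n_1\ge l,\ n_2\ge N-m\}$,
- one ray $\{n_1=x\}$ for each $x<l$,
- one ray $\{n_2=x\}$ for each $x<N-m$.

These parts are disjoint, because $n_1<l$ and $n_2<N-m$ would imply $n_1+n_2\le N-3$.

For a given part, let $y_s$ be its weight at population $N+s$, and let $r:=y_{-1}/y_0$. We claim that every part satisfies
$$0<r\le1\qquad\text{and}\qquad y_{-2}-y_1\le\Big(r^2-\frac1r\Big)y_0. \tag{5}$$
For the block we have $r=1$, and (5) is Lemma 4.

Now let $l\ge1$ and consider the rays $\{n_1=x\}$. Note that $w_{-1}(x)=b(N-x)w_0(x)$. Comparing $(l,m)$ with $(l-1,m)$ gives $b(N-l+1)\le1$. Comparing it with $(l+1,m)$ gives $b(N-l)\ge1$. If $m=l+1$, the latter follows instead from $w_{-1}(l)=w_0(l)+w_0(m)$. By concavity, $b$ is non-increasing from $N-l$ onwards.

For $x<l$ and $n:=N-x$, we thus have $b(n+1)\le b(n)=r\le1$. With (1) we obtain
$$\frac{y_{-2}-y_1}{y_0}=\frac{r\,b(n-1)\,b(n+1)-1}{b(n+1)}\le\frac{r^3-1}{b(n+1)}\le\frac{r^3-1}{r}.$$
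This is (5). The rays $\{n_2=x\}$ are symmetric.

*(ii) A linear inequality.* Define
$$L(y):=(y_0-\theta y_1)+\theta\,(y_{-2}-\theta y_{-1})-\Big(\theta^2+\frac1\theta\Big)(y_{-1}-\theta y_0).$$
By (5) and $\theta\le1$, every part satisfies
$$\frac{L(y)}{y_0}\le(r-\theta)\Big(\frac1r+\theta r-\theta^2-\frac1\theta\Big)=-(r-\theta)^2\Big(\frac1{r\theta}-\theta\Big)\le0 .$$
We add over all parts. With $C:=g_a*g_b$ and $C(N-1)=\theta C(N)$, we get
$$\big[C(N)-\theta C(N+1)\big]+\theta\big[C(N-2)-\theta C(N-1)\big]\le0 .$$
At a dip, both brackets would be positive. ∎

### 3.3. Any number of nodes with classical speed laws

At a travel node with rate function $a$, the quotient $a(n)/n$ is the speed of a single resource. We describe speeds as quotients of moments.

A positive random variable $\Lambda$ is a *generalised gamma convolution* (GGC) if
$$E\,e^{-s\Lambda}=\exp\Big(-\beta_0s-\int\log(1+s/t)\,U(dt)\Big),\qquad s\ge0, \tag{6}$$
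for some $\beta_0\ge0$ and some measure $U$ on $(0,\infty)$. Gamma variables are GGCs by definition. We use the following known facts:

- Lognormal variables are GGCs (Thorin [12]).
- Reciprocals of gamma variables are GGCs (see Bondesson [1]).
- The product of two independent GGCs is a GGC (Bondesson [2]).

We say that a rate function $a$ is of *Thorin type* if there is a GGC $\Lambda$ with $E\Lambda^M<\infty$ and
$$\frac{a(n)}n=\frac{E\Lambda^{n-1}}{E\Lambda^n},\qquad1\le n\le M.$$
Equivalently, $g_a(n)=E\Lambda^n/n!$.

**Lemma 6.** *A rate function is of Thorin type if its speed $a(n)/n$ is a positive constant times a finite product of factors of the following forms, each with its own parameter $c$:*

| Law | Factor | $\Lambda$ |
|---|---|---|
| linear (Greenshields) | $1-(n-1)/c$, with $c>M-1$ | $c/\Gamma_{c+1}$ |
| exponential (Underwood) | $e^{-(n-1)/c}$, with $c>0$ | $\exp\big(Z/\sqrt c-1/(2c)\big)$ |
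| hyperbolic | $\big(1+(n-1)/c\big)^{-1}$, with $c>0$ | $\Gamma_c/c$ |

*Here $\Gamma_c$ is gamma distributed with shape $c$ and scale $1$, and $Z$ is standard normal.*

*Proof.* For $n\le M$, the $n$-th moments of the three variables are
$$\frac{c^n\,\Gamma(c+1-n)}{\Gamma(c+1)},\qquad e^{n(n-1)/(2c)},\qquad\frac{\Gamma(c+n)}{c^n\,\Gamma(c)} .$$
Their consecutive quotients are the three factors. A product of factors corresponds to a product of independent variables. A constant factor rescales $\Lambda$. ∎

**Theorem 7.** *The composition of any finite number of rate functions of Thorin type is single-peaked.*

*Proof.* We show that the composition is a limit of networks which consist of single-server nodes and only one further node. We write $\equiv$ for equality of power series up to order $M$.

*(i) Reduction to finitely many atoms.* We differentiate the logarithm of (6) and let $s\downarrow0$. This shows that, for $n\le M$, the $n$-th cumulant of $\Lambda$ is $(n-1)!\,u_n$, where
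$$u_n:=\beta_0\,1_{\{n=1\}}+\int t^{-n}\,U(dt)<\infty .$$
Hence
$$\sum_ng_a(n)z^n\equiv\exp\Big(\sum_{n=1}^Mu_n\frac{z^n}n\Big).$$
Under composition, the pairs $(\beta_0,U)$ add. So it suffices to treat a single pair.

The vector $(u_1,\dots,u_M)$ is a limit of vectors for which $\beta_0=0$ and $U$ has finitely many atoms. Indeed, we can restrict $U$ to a large compact interval and discretise it. We can also replace $\beta_0$ by an atom of mass $\beta_0t$ at a large point $t$.

Since the claim is preserved under limits, we may assume that
$$\sum_ng_a(n)z^n\equiv\prod_{i=1}^I(1-z/t_i)^{-\beta_i},\qquad0<t_1<\dots<t_I,\quad\beta_i>0 .$$
After a further small perturbation, no partial sum $\beta_1+\dots+\beta_i$ with $i\ge 1$ is an integer.

*(ii) Factorisation.* Following [7, 8], we separate integer and fractional parts. Let $f_i\in(0,1)$ be the fractional part of $\beta_1+\dots+\beta_i$, and let $f_0:=0$. Then $k_i:=\beta_i-f_i+f_{i-1}$ is a non-negative integer. The product equals
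$$H(z)\prod_{i=1}^I(1-z/t_i)^{-k_i},\qquad\text{where}\quad H(z):=\prod_{i=1}^I(1-z/t_i)^{-(f_i-f_{i-1})}.$$

The function $H$ is analytic outside $[t_1,\infty)$ and is $O(|z|^{-f_I})$ at infinity. Its singularities at the points $t_i$ are integrable, because $|f_i-f_{i-1}|<1$. On $(t_i,t_{i+1})$, with $t_{I+1}:=\infty$, its boundary value from the upper half-plane has argument $\pi f_i$.

We deform the contour in Cauchy's formula onto the cut. This gives the Taylor coefficients of $H$ as
$$h(n)=\sum_{i=1}^I\frac{\sin(\pi f_i)}\pi\int_{t_i}^{t_{i+1}}|H(t)|\,t^{-n-1}\,dt,\qquad n\ge0 .$$
Thus $h(n)>0$, and the Cauchy-Schwarz inequality gives $h(n)^2\le h(n-1)h(n+1)$. So $h$ is the weight sequence of a rate function which is non-increasing for $n\ge1$, and hence single-peaked.

Each remaining factor $(1-z/t_i)^{-1}$ belongs to a node with constant rate $t_i$. We add these nodes one at a time with Theorem 3. ∎

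### 3.4. The whole network

**Theorem 8.** *Consider an SOQN in which every uncongested node has concave service rates. Suppose that one of the following holds:*

*(a) There is at most one congested node, and its rates are single-peaked.*

*(b) There are two congested nodes, and their rates are concave.*

*(c) All congested nodes are of Thorin type.*

*Then $TH$ is single-peaked. Hence, for every $\lambda>0$, the stabilising set $\overline N^*(\lambda)$ is an interval, possibly empty.*

*Proof.* In (2), we first compose the congested nodes. The result is single-peaked by assumption in case (a), by Theorem 5 in case (b) and by Theorem 7 in case (c). If there is no congested node, we start with any node. We then add the remaining nodes with Theorem 3. ∎

**Remark 9.** Proposition 1 shows that (a) does not extend to two congested nodes. Two examples with $M=3$ show the role of concavity. We list the values at $n=1,2,3$.

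- The uncongested nodes cannot be merely non-decreasing:
$$(1,1,10)\odot\big(10,\tfrac12,\tfrac12\big)=\big(\tfrac{10}{11},\tfrac{11}{13},\tfrac{13}8\big).$$
- In (b), it is not enough that one node is concave and the other single-peaked:
$$(10,9,8)\odot\big(\tfrac{10}9,1,1\big)=\big(1,\tfrac{900}{901},\tfrac{3604}{3605}\big).$$

Both compositions have a dip at $N=2$.

## 4. The lost-customers approximation

### 4.1. Adjustment

Suppose that customers arrive at rate $x$ and are lost when the resource pool is empty. By [10, Lemma 9], the throughput is then
$$\lambda_{\mathrm{eff}}(x)=\frac{\sum_{k=0}^Nx^k\,C(k-1)}{\sum_{k=0}^Nx^k\,C(k)} .$$
An *adjusted arrival rate* is a solution $x>0$ of $\lambda_{\mathrm{eff}}(x)=\lambda$. At least one exists for every stable SOQN with backordering [10, Theorem 10].

**Proposition 10.**

*(i) If $TH$ is single-peaked and $\lambda<TH(N)$, there is exactly one adjusted arrival rate.*

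*(ii) For every odd $N\le M$, there is a stable SOQN with $N$ resources and two nodes with strictly decreasing rates which has $N$ different adjusted arrival rates.*

*Proof.* The adjusted rates are the positive roots of
$$\sum_{k=0}^N\big(C(k-1)-\lambda C(k)\big)x^k=\sum_{k=0}^NC(k)\big(TH(k)-\lambda\big)x^k. \tag{7}$$

(i) The constant term of (7) is negative. The indices with a positive coefficient form an interval which ends at $N$. So the coefficients change sign exactly once, and Descartes' rule of signs gives exactly one positive root.

(ii) We use the construction of Proposition 1 with $\lambda=1$ and $P(z)=\prod_{i=1}^N(1-z/x_i)$, where the $x_i$ are distinct and large. Since $N$ is odd, we have $e_N<0$, so the system is stable. By (3), the polynomial (7) is $-P(x)$. ∎

Non-decreasing service rates give a non-decreasing throughput [14]. Therefore (i) contains [10, Proposition 11].

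### 4.2. Reduced SOQN with backordering

In [10, Section 4], the inner network is replaced by one node with rate function $TH$. The total number of customers in this reduced SOQN is a birth-death process. Its birth rate is $\lambda$ and its death rate in state $k$ is $TH(\min\{k,N\})$. The next statement concerns this approximation.

**Proposition 11.** *Let $TH$ be single-peaked with a maximum at $N^\circ$. For every $\lambda<TH(N^\circ)$, the choice $N=N^\circ$ stochastically minimises the stationary number of customers in the reduced SOQN over all $N\in\overline N^*(\lambda)$.*

*Proof.* For all $k$ and $N$, we have $TH(\min\{k,N\})\le TH(\min\{k,N^\circ\})$. A birth-death process with larger death rates and the same birth rate is stochastically smaller. ∎

## 5. Application to RMFS

### 5.1. Modelling with interfering robots

In an RMFS, robots carry shelves between a storage area and workstations. The robots are the resources, and the transport tasks are the customers.

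The model in [10, Section 5.2] has two picking stations and one replenishment station, all with constant service rates. It also has eight travel nodes with rates $\mu_j\phi_j(n)$. The numerical study there takes $\phi_j(n)=n$, which means that robots never hinder each other. We can now allow congestion on all eight routes.

**Corollary 12.** *Suppose that, in this model, one of the following holds:*

*(a) Each $\phi_j$ is either non-decreasing and concave, or has a speed $\phi_j(n)/n$ as in Lemma 6.*

*(b) All $\phi_j$ are concave, and at most two of them are congested.*

*Then, for every task arrival rate, the feasible numbers of robots in $\{1,\dots,M\}$ form an interval, possibly empty. For each feasible number, the adjusted arrival rate is unique.*

*Proof.* The workstations have non-decreasing concave rates. We apply Theorem 8 and Proposition 10(i). ∎

The same proof covers any number of workstations, with any number of workers at each.

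### 5.2. Determining the feasible numbers of robots

Under the assumptions of Corollary 12, the exhaustive search in [10, Algorithm 1] can be shortened. For $N=1,2,\dots,M$:

1. Calculate $TH(N)$ by convolution.
2. If $TH(N)>\lambda$, record $N$ as feasible.
3. If $TH(N)\le\lambda$ and $TH(N)<TH(N-1)$, stop.

After a strict decrease, a single-peaked function never rises again, so no feasible number is missed. In particular, if the search stops before anything has been recorded, no number of robots up to $M$ stabilises the warehouse.

## 6. Conclusion

We have asked whether single-peaked service rates lead to a single-peaked stability limit. Two congested nodes are already enough to produce any stabilising set in a finite range, and arbitrarily many adjusted arrival rates.

When the uncongested nodes have concave rates, we have excluded both effects in three cases: one single-peaked congested node, two concave congested nodes, and any number of congested nodes of Thorin type. The last case covers an RMFS with linear or exponential speed laws on all routes.

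We conjecture that $TH$ is single-peaked whenever all service rates are concave. We have not proved this for three or more congested nodes. The second example in Remark 9 shows that it does not follow from Theorem 5 by a direct induction.

## Appendix A. Omitted proofs

*Proof of Lemma 4.* Write $q:=w_{-1}$ and $p:=w_0$. We first couple the populations $N-1$ and $N$ inside the block by adding one resource. For non-decreasing rates, such a coupling is given by Efron's theorem [4]. Here it comes from the hypothesis of the lemma.

*(i) The coupling.* Define
$$A(x):=\sum_{y=l}^x\big(q(y)-p(y)\big)\quad(l-1\le x\le m-1),\qquad B(x):=p(x)-A(x-1)\quad(l\le x\le m).$$
Since $Y_{-1}(l,m)=Y_0(l,m)$, we have $A(l-1)=B(m)=0$ and
$$A(x)=\sum_{y=x+1}^mp(y)-\sum_{y=x+1}^{m-1}q(y),\qquad B(x)=\sum_{y=l}^xp(y)-\sum_{y=l}^{x-1}q(y).$$
Both are non-negative by the hypothesis. Moreover, $q(x)=A(x)+B(x)$ for $l\le x<m$.

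We define numbers in $[0,1]$ by
$$\alpha(x):=\frac{A(x)}{q(x)}\quad(l\le x<m),\qquad\gamma(x):=\frac{A(x-1)}{p(x)}\quad(l\le x\le m),$$
and set $\alpha(l-1):=0$ and $\alpha(m):=1$. Note that $\gamma(l)=0$ and $\gamma(m)=1$.

Now divide $p(x)=A(x-1)+B(x)$ by $p(x)$, and $q(x)=A(x)+B(x)$ by $q(x)$. This gives
$$\alpha(x-1)\,a(x)+\big(1-\alpha(x)\big)\,b(N-x)=1,\qquad l\le x\le m, \tag{8}$$
$$\frac{\gamma(x+1)}{a(x+1)}+\frac{1-\gamma(x)}{b(N-x)}=1,\qquad l\le x<m. \tag{9}$$

*(ii) $\alpha$ and $\gamma$ are non-decreasing.* Suppose that $\alpha(j-1)>\alpha(j)$. Choose $t$ strictly between these values and different from all values of $\alpha$. Since $\alpha$ runs from $0$ to $1$, there are $i<j<k$ in $\{l,\dots,m\}$ with
$$\alpha(i-1)<t<\alpha(i),\qquad\alpha(k-1)<t<\alpha(k).$$
The function $F(x):=t\,a(x)+(1-t)\,b(N-x)$ is concave. By (8),
$$F(x)-1=\big(t-\alpha(x-1)\big)a(x)+\big(\alpha(x)-t\big)b(N-x).$$
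Hence $F(i)>1$, $F(j)<1$ and $F(k)>1$, which contradicts concavity.

Similarly, if $\gamma$ were not non-decreasing, it would cross some level $t\in(0,1)$ upwards, downwards and upwards again. Let
$$G(x):=\frac t{a(x+1)}+\frac{1-t}{b(N-x)},\qquad l\le x<m.$$
This function is convex, because the reciprocal of a positive concave function is convex. By (9), $G(x)<1$ if $\gamma(x)<t<\gamma(x+1)$, and $G(x)>1$ if $\gamma(x)>t>\gamma(x+1)$. This contradicts convexity.

*(iii) Comparison of the populations $N-2$ and $N+1$.* Let $l\le x\le m-2$. By (1),
$$\frac{w_{-2}(x)\,p(x+2)^3}{w_1(x+3)\,q(x+1)^3}=\frac{a(x+1)\,a(x+3)}{a(x+2)^2}\le1,$$
$$\frac{w_{-2}(x)\,p(x)^3}{w_1(x)\,q(x)^3}=\frac{b(N-x-1)\,b(N-x+1)}{b(N-x)^2}\le1 .$$
Multiplying by $A(x+1)^3$ and $B(x)^3$, respectively, and rearranging, we get
$$w_{-2}(x)\,\alpha(x+1)^3\le w_1(x+3)\,\gamma(x+2)^3,\qquad w_{-2}(x)\big(1-\alpha(x)\big)^3\le w_1(x)\big(1-\gamma(x)\big)^3 .$$
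We sum over $x$ and add some non-negative terms on the right. Using $\gamma(l)=0$ and $\gamma(m)=1$, we obtain
$$\sum_{x=l}^{m-2}w_{-2}(x)\Big[\alpha(x+1)^3+\big(1-\alpha(x)\big)^3\Big]\le w_1(l)+w_1(m+1)+\sum_{x=l}^{m-1}w_1(x+1)\Big[\gamma(x)^3+\big(1-\gamma(x+1)\big)^3\Big]. \tag{10}$$

*(iv) Cancellation.* We apply the identity
$$s^3+(1-t)^3=1-3t(1-s)(1+s-t)+(s-t)^3$$
to both brackets in (10). By (ii), the term $(s-t)^3$ is non-negative on the left and non-positive on the right. The product form of the weights gives
$$w_{-2}(x)=\frac{q(x)\,q(x+1)}{p(x+1)},\qquad w_1(x+1)=\frac{p(x)\,p(x+1)}{q(x)} .$$
Therefore (10) implies
$$Y_{-2}(l,m)-3S\le Y_1(l,m)-3S',$$
where
$$S=\sum_{x=l}^{m-2}\frac{A(x)B(x+1)}{p(x+1)}\left(\frac{A(x+1)}{q(x+1)}+\frac{B(x)}{q(x)}\right),$$
$$S'=\sum_{x=l}^{m-1}\frac{A(x)B(x)}{q(x)}\left(\frac{A(x-1)}{p(x)}+\frac{B(x+1)}{p(x+1)}\right).$$
Since $A(l-1)=0$, the terms with two factors $A$ in $S$ and $S'$ agree after a shift of the index. Since $B(m)=0$, the terms with two factors $B$ agree as they stand. Hence $S=S'$, and $Y_{-2}(l,m)\le Y_1(l,m)$. ∎
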